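\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,booktabs,algorithm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Limits of Sequential Gradient and Newton-Type Methods\\ Across Change-Points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} Sequential gradient descent (SeGD) speeds up change-point detection by fitting each candidate segment in one pass. Its convergence theorem asserts an excess loss of order $\log(n)/n$ on a segment of length $n$ that contains a change. We give a counterexample and then determine what is achievable by methods that access the losses only through values and derivatives. For smooth generalized linear losses with a strongly convex average and an interior minimizer, the best one-pass rate with gradients is $n^{-2/3}$ up to logarithms, while Hessians restore $\log(n)/n$. Without the generalized linear form, we consider a fixed number $K$ of epochs, a fixed dimension $d$ and a fixed number $m$ of well-separated change-points whose locations are given to the method. Up to logarithms, the minimax rate with gradients is $n^{-2a_{K(m+1)-m}}$ for $d\geq5$, where $(d+2)a_j=da_{j-m}+2a_{j-2m-1}+1$ and $a_j=0$ for $j\le0$. With Hessians it is $n^{-2(K-1+\lceil K/m\rceil)/d}$ for $d\geq6$. In particular, a single change-point makes $d/4+O(1)$ epochs necessary and sufficient for a rate near $1/n$ over this class.

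\section{Introduction}
Many offline change-point procedures minimize a penalized sum of segment costs, each cost being the minimized loss of a model fitted to the segment; see \citet{truong} for a review. Dynamic programming \citep{jackson} and its pruned version PELT \citep{killick} find the best segmentation, but they fit the model to a large number of overlapping segments. \citet{zd} proposed to replace each fit by a single gradient step (SeGD) or quasi-Newton step (SeN) per observation, and reported large savings in time. Their method is the core of the \texttt{fastcpd} package \citep{lz}, which accepts a user-defined loss through routines for its value, gradient and Hessian.

Candidate segments often straddle a change. The theoretical support for SeGD, Theorem 4.1 in the arXiv version of \citet{zd}, addresses this case. It states that if the observations are in random order on each side of one change-point, then one pass yields an excess average loss of $O(\log(n)/n)$. This is the rate that \citet{shamir} proved when there is no change. The authors suggest acceleration and further epochs as ways to improve it. We ask what any such method can achieve, and obtain the following answers.
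\begin{enumerate}
\item The theorem is false as stated. For a shift in the mean under squared loss, the excess loss of SeGD tends to $1/32$ (Proposition \ref{prop}).
\item No other one-pass rule based on loss values and gradients has the stated guarantee. For smooth generalized linear losses with a strongly convex average and an interior minimizer, the minimax one-pass rate is $n^{-2/3}$ up to logarithms. With Hessians, a different one-pass method attains $\log(n)/n$ (Theorem \ref{thm:glm}).
\item For general losses with bounded gradients and Hessians, under the same conditions on the average, we find the minimax rate up to logarithms for every fixed number $K$ of epochs and $m$ of change-points, when all blocks have length proportional to $n$ (Theorems \ref{thm:lower} and \ref{thm:upper}). The bounds match in every fixed dimension $d\geq5$ for gradients and $d\geq6$ for Hessians. In every dimension, a rate near $1/n$ takes $md/\{2(m+1)\}+O(1)$ epochs. The lower bounds allow unlimited memory and computation. The upper bounds use the change-point locations, and serve to show that the lower bounds are sharp in that model.
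\end{enumerate}

Two lines of earlier work are closest to ours. \citet{eichner} showed that cycling through blocks with different distributions slows down every gradient method. Their instances, which build on \citet{as15} and \citet{ws}, reveal one piece of information per block, and we borrow this idea. Their bounds, of order $1/K$ and $1/K^2$, concern convex problems whose dimension grows polynomially with the block length. They give no rate in $n$ for a model of fixed dimension. \citet{duchi} worked in fixed dimension with rounds of non-adaptive queries and independent noise, and nearly recovered the sequential rate after $O(d\log\log n)$ rounds. We borrow their use of nested regions that shrink from round to round. Our methods, however, are fully adaptive and meet the \emph{same} losses in each epoch, so they can cancel noise by taking differences, as in SAGA \citep{saga}. This produces the third term of our recurrence. Showing that no better cancellation is possible is the main technical step. Finally, \citet{as17} found that Hessians give essentially no worst-case gain for a broad class of finite-sum methods in high dimension. Here they change the exponent; see Table \ref{tab}.

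\begin{table}[t]
\centering
\begin{tabular}{llccccc}
\toprule
& & $K=1$ & $K=2$ & $K=3$ & $K=4$ & $K=5$\\
\midrule
One change-point & Gradients & 0.17 & 0.42 & 0.67 & 0.92 & 1.17\\
& Hessians & 0.20 & 0.60 & 1.00 & 1.40 & 1.80\\
Three change-points & Gradients & 0.17 & 0.31 & 0.45 & 0.67 & 0.87\\
& Hessians & 0.20 & 0.40 & 0.60 & 1.00 & 1.20\\
\bottomrule
\end{tabular}
\caption{The exponent $e$ of the minimax rate $n^{-e}$ for general smooth losses in dimension $d=10$, computed from Theorems \ref{thm:lower} and \ref{thm:upper}.}\label{tab}
\end{table}

Section \ref{sec:review} recalls SeGD, gives the counterexample and defines the class of methods. Section \ref{sec:method} describes the methods that attain our rates. Section \ref{sec:theory} states the main results and Section \ref{sec:con} concludes. The main proofs are in the Appendix.

\section{Segment Costs and Sequential Updates}\label{sec:review}
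\subsection{Sequential gradient descent}
Consider a segment with losses $l_1,\dots,l_n$ on a compact set $\Theta\subset\R^d$. Let $F_n=n^{-1}\sum_il_i$ have minimizer $\theta^*$. The segment cost is $nF_n(\theta^*)$, and it is approximated by $nF_n(\hat\theta)$ for some estimate $\hat\theta$. We call $F_n(\hat\theta)-F_n(\theta^*)$ the excess loss. When $F_n$ is $\mu$-strongly convex, SeGD takes
\begin{equation}\label{segd}
\hat\theta_t=\mathcal P_\Theta\Big(\hat\theta_{t-1}-\frac{2}{\mu(t-1)}\nabla l_t(\hat\theta_{t-1})\Big),\quad 2\le t\le n,\qquad \hat\theta=\frac1n\sum_{t=1}^n\hat\theta_t,
\end{equation}
where $\mathcal P$ denotes projection. The remaining assumptions of \citet{zd} are as follows. The losses before and after a change-point $\xi$ are separately permuted at random. The gradients are bounded. Each loss has the form $l_i(\theta)=f(x_i^\top\theta,y_i)+\rho(\theta)$, with $x_i$ bounded and $f$ Lipschitz and smooth in its first argument.

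\subsection{A counterexample}
Let $\Theta=[-1,1]$, $n=2\xi$ and $l_i(\theta)=(\theta-y_i)^2/2$, where $y_i=\one\{i>\xi\}$. All the assumptions hold with $\mu=1$, $x_i=1$, $f(a,y)=y^2/2-ay$ and $\rho(\theta)=\theta^2/2$. The permutations have no effect.

\begin{prop}\label{prop}
In this example the excess loss of \eqref{segd} tends to $1/32$, for any $\hat\theta_1\in\Theta$.
\end{prop}
\begin{proof}
For $t\geq3$ the update is $\hat\theta_t=\{(t-3)\hat\theta_{t-1}+2y_t\}/(t-1)$. Hence $\hat\theta_t=0$ for $3\le t\le\xi$, and
\[
1-\hat\theta_t=\frac{(\xi-1)(\xi-2)}{(t-1)(t-2)}\quad(t>\xi),\qquad \sum_{t=\xi+1}^n(1-\hat\theta_t)=\frac{(\xi-2)(n-\xi)}{n-1}.
\]
Thus $\hat\theta\to1/4$. The minimizer is $\theta^*=1/2$ and the excess loss is $(\hat\theta-\theta^*)^2/2$.
\end{proof}

\begin{rem}
The original proof uses a bound of \citet{shamir} on the difference between the average gradients of two parts of one randomly permuted sample. It applies that bound to parts on opposite sides of $\xi$. In the example, the difference between such parts equals one.
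\end{rem}

\subsection{Methods with $K$ epochs}
The example alone does not show that the problem is hard, since the running mean solves it. We therefore allow arbitrary updates.

\begin{definition}
A \emph{$K$-epoch method of order $q\in\{1,2\}$} reads $l_1,\dots,l_n$ in this order $K$ times. At each reading it chooses a query point in $\Theta$ and receives the value and the derivatives up to order $q$ of the current loss at that point. It then outputs $\hat\theta\in\Theta$. The queries and the output are arbitrary measurable functions of the earlier answers and of a random seed.
\end{definition}

With a fixed initial value, SeGD and its momentum and accelerated versions are one-epoch methods of order one. SeN is covered in Remark \ref{rem:local}.

Suppose that $m\geq1$ change-points divide $\{1,\dots,n\}$ into consecutive blocks $I_1,\dots,I_{m+1}$. Extend the labels to all integers by $I_{s+m+1}=I_s$. A $K$-epoch method makes $K(m+1)$ \emph{visits}, reading block $I_s$ in visit $s$. Throughout we write
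\[
J=K(m+1)-m,
\]
so that the last visit is $J+m$. For an index set $S$ let $G_S=|S|^{-1}\sum_{i\in S}\nabla l_i$. With $G_s=G_{I_s}$ and $\omega_s=|I_s|/n$, we have $\nabla F_n=\sum_{t=s-m}^s\omega_tG_t$ for every $s$. From now on, $B(c,r)$ is a closed Euclidean ball and $\Theta=B(0,1)$.

\section{Methodology}\label{sec:method}
\subsection{The exponents}
We first explain the rates informally. Suppose that visit $s$ leaves us with an estimate of the function $G_s$ that has error $r_s$ near $\theta^*$. During visit $s$, the other blocks are known only through such estimates, the oldest of which has error $r_{s-m}$. Thus $\theta^*$ can be located only within $r_{s-m}$, however well we adapt to the current block. To be useful later, the queries must be spread over a region of that radius. About $n(r_s/r_{s-m})^d$ of them fall within $r_s$ of a given point.

The same losses were last queried in visit $s-m-1$, within $r_{s-2m-1}$ of $\theta^*$. Subtracting the old gradients reduces the noise to that size. Equating the squared bias and the variance of a local average gives
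\[
r_s^2=\frac{r_{s-2m-1}^2}{n(r_s/r_{s-m})^d}.
\]
With Hessians, about one query per ball of radius $r_s$ turns out to suffice, so that $n(r_s/r_{s-m})^d=1$. Writing $r_s=n^{-a_s}$, we are led to define $a_j=0$ for $j\le0$ and, for $j\geq1$,
\begin{equation}\label{rec}
a_j=\frac{da_{j-m}+2a_{j-2m-1}+1}{d+2}\quad\text{if }q=1,\qquad a_j=\frac{\lceil j/m\rceil}{d}\quad\text{if }q=2.
\end{equation}

\subsection{A sequential algorithm}
Let $L$ bound the gradients and Hessians of the losses, and put $r_s=n^{-a_s}$ and $N=\lceil\log^2n\rceil$. Cut each block into $KN+1$ consecutive batches whose sizes differ by at most one. Algorithm \ref{alg} maintains decreasing convex sets $D_s$ intended to contain $\theta^*$, and estimates $\hat G_s$ of $G_s$ on $D_s$. For $\theta,x\in D_s$, define
\[
\gamma_\theta(x)=\inf\{t\geq0:x\in\theta+t(D_s-\theta)\}.
\]
The constants $C_s$ are chosen successively, each large enough, in the proof.

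\begin{algorithm}[t]
\caption{A $K$-epoch method of order $q$}\label{alg}
Set $D_0=\Theta$. For $s=1,\dots,J+m$, let $k$ be the current epoch and proceed as follows.
\begin{enumerate}
\item \emph{Calibrate.} Pick $z\in D_{s-1}$. Let $V$ be the union of the first $(k-1)N$ batches of $I_s$, and let $S'$ be the next batch. Query all losses in $V\cup S'$ at $z$. If $k=1$, set $v_i=0$ and $\beta=0$. Otherwise, let $v_i$ be the gradient received from $l_i$ in the previous epoch, and set
\[
\beta=\frac1{|I_s|}\Big[\sum_{i\in V}\{\nabla l_i(z)-G_{S'}(z)+v_{S'}\}+\sum_{i\in I_s\setminus V}v_i\Big].
\]
Here $v_S$ denotes the average of the $v_i$ over $S$.
\item \emph{Search.} If $s\le m$, query the next $N-1$ batches at $z$ and set $D_s=\Theta$. Otherwise start at $x=z$. For each of these batches $S$, query its losses at $x$ and update
\[
x\leftarrow\mathcal P_{D_{s-1}}\Big(x-\frac1L\Big[\omega_s\{G_S(x)-v_S+\beta\}+\sum_{t=s-m}^{s-1}\omega_t\hat G_t(x)\Big]\Big).
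\]
Then set $D_s=D_{s-1}\cap B(x,r_{s-m}\log^{C_s}n)$.
\item \emph{Survey.} Query each remaining loss of $I_s$ at an independent uniform point $X_i\in D_s$. Let $S$ be the last batch and $\eta=r_s/r_{s-m}$. For $\theta$ in a maximal $r_s$-separated subset of $D_s$, set $\hat G_s(\theta)=\beta+|S|^{-1}\sum_{i\in S}Z_i$, where
\[
Z_i=\begin{cases}
\eta^{-d}\one\{\gamma_\theta(X_i)\le\eta\}\{\nabla l_i(X_i)-v_i\},&q=1,\\[3pt]
\nabla l_i(X_i)-v_i-\nabla^2l_i(X_i)(X_i-\theta)\int_{\gamma_\theta(X_i)\vee\eta}^1t^{-d-1}dt,&q=2.
\end{cases}
\]
Extend $\hat G_s$ to $D_s$ by taking the nearest point of the subset.
\end{enumerate}
Output the last value of $x$.
\end{algorithm}

\begin{rem}
The search moves to later batches in each epoch. As a result, every stored gradient $v_i$ that is used comes from the previous survey. Their query points have a common distribution, which lets one vector $\beta$ correct all the batches although the data are never reshuffled.
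\end{rem}

\subsection{Generalized linear losses}\label{sec:glm}
Suppose that $l_i(\theta)=f(x_i^\top\theta,y_i)+\rho(\theta)$ with $\rho$ known. Then $g_i=\nabla l_i-\nabla\rho$ has the form $g_i(\theta)=\varphi_i(e_i^\top\theta)e_i$ for a unit vector $e_i$, so smoothing is needed in one direction only. Query each loss at an independent uniform point $X_i\in\Theta$. Put $t_i=e_i^\top X_i$, and let $\pi$ and $\Pi$ be its density and distribution function. With $h=\{\log(n)/n\}^{1/3}$, define for $\|\theta\|\le1/2$
\begin{equation}\label{glm}
\hat g_i(\theta)=\begin{cases}
g_i(X_i)\dfrac{\one\{|t_i-e_i^\top\theta|\le h\}}{\Pi(e_i^\top\theta+h)-\Pi(e_i^\top\theta-h)},&q=1,\\[12pt]
g_i(X_i)+\varphi_i'(t_i)e_i\dfrac{\Pi(t_i)-\one\{t_i>e_i^\top\theta\}}{\pi(t_i)},&q=2.
\end{cases}
\end{equation}
Both estimates can be computed from the answers. A nonzero $g_i(X_i)$ reveals $\pm e_i$, as does a nonzero $\nabla g_i(X_i)=\varphi_i'(t_i)e_ie_i^\top$. When either vanishes, so does the corresponding term of \eqref{glm}. As $\pi$ is even, the choice of sign almost surely does not matter.

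After the pass, evaluate $\nabla\rho+n^{-1}\sum_i\hat g_i$ on a $1/n$-net of $B(0,1/2)$ and extend it by nearest points. Use this estimate of $\nabla F_n$ for $N$ steps of projected gradient descent on $B(0,1/2)$ with step size $1/L$.

\section{Convergence Analysis}\label{sec:theory}
Fix $d,m,K\geq1$ and constants $\alpha>0$, $0<\mu\le1/2$ and $L\geq2$. The positive constants $c$ and $C$ depend only on these quantities, and all bounds are for sufficiently large $n$. We use the following assumptions.
\begin{enumerate}
\item[B1.] Each of the $m+1$ blocks has at least $\alpha n$ elements. Before the first epoch, the losses within each block are permuted uniformly at random, independently across blocks.
\item[B2.] $F_n$ is $\mu$-strongly convex on $\Theta$, and $\|\theta^*\|\le1/2$.
\item[B3.] Each $l_i$ is twice continuously differentiable, with $\|\nabla l_i\|\le L$ and $\|\nabla^2l_i\|\le L$ on $\Theta$.
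\item[B4.] $l_i(\theta)=f(x_i^\top\theta,y_i)+\rho(\theta)$, where $\|x_i\|\le1$ and the first two derivatives of $f(\cdot,y_i)$ are continuous and bounded by $L$ on $[-1,1]$. The method is told $\rho$, but not $f$, $x_i$ or $y_i$.
\end{enumerate}
For any fixed blocks satisfying B1, define the minimax risk
\[
\mathcal R_q(n,K)=\inf\,\sup\,E[F_n(\hat\theta)-F_n(\theta^*)].
\]
The infimum is over $K$-epoch methods of order $q$, which may depend on the blocks. The supremum is over losses satisfying B2 and B3, and the expectation is over the permutations and the seed. Let $\mathcal R_q^{\rm GL}(n,K)$ be the same quantity when B4 is also imposed.

\begin{theorem}\label{thm:lower}
Suppose that $q=2$, or that $q=1$ and either $d\geq5$ or $K=1$. With $a_j$ as in \eqref{rec} and $J=K(m+1)-m$,
\[
\mathcal R_q(n,K)\geq c\,(n\log^5n)^{-2a_J}.
\]
The bound holds even for losses with $\frac12I\preceq\nabla^2l_i\preceq\frac32I$.
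\end{theorem}

\begin{theorem}\label{thm:upper}
Suppose that $q=1$, or that $q=2$ and $d\geq6$. Under B1--B3, Algorithm \ref{alg} has expected excess loss at most $n^{-2a_J}\log^Cn$.
\end{theorem}

Thus the one-pass rate with gradients is $n^{-2/(d+2)}$ in every dimension, up to logarithms. This is the rate for estimating a Lipschitz regression function at a point \citep{stone}. The change turns a parametric problem into a nonparametric one, because the gradient of the first block must be learned before the method knows where it will be needed.

\begin{cor}\label{cor}
For every $d\geq1$ and $q\in\{1,2\}$, the least $K$ for which $n\mathcal R_q(n,K)$ is bounded by a power of $\log n$ satisfies
\[
\frac{md}{2(m+1)}<K<\frac{md}{2(m+1)}+4.
\]
\end{cor}

\begin{theorem}\label{thm:glm}
For every $d\geq1$,
\[
c\,(n\log^5n)^{-2/3}\le\mathcal R_1^{\rm GL}(n,1)\le C\Big(\frac{\log n}{n}\Big)^{2/3},\qquad \mathcal R_2^{\rm GL}(n,1)\le\frac{C\log n}{n}.
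\]
The upper bounds are attained by the methods of Section \ref{sec:glm}, for any order of the data and without knowledge of the change-points.
\end{theorem}

\begin{rem}
For $m=1$, the hard instances of Theorem \ref{thm:glm} satisfy all the assumptions that \citet{zd} place on the data. No choice of step sizes, momentum or averaging can therefore give their bound over their class of losses.
\end{rem}

\begin{rem}\label{rem:local}
For $q=2$, the proof of Theorem \ref{thm:lower} uses only two properties of the method: each reading involves a bounded number of queries, and each answer is determined by the loss in an arbitrarily small neighborhood of the query. The bound therefore holds for derivatives of any order. It also covers SeN with Hessian updates and a fixed initialization, which evaluates the gradient and the Hessian at different points.
\end{rem}

\section{Concluding Remarks}\label{sec:con}
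Our results concern the accuracy of segment costs. They do not show that the change-point estimator of \citet{zd} is inconsistent. The error is always upward, and our lower bounds apply to segments that contain a change, which a good segmentation should reject anyway. This may explain the good simulation results. A justification of SeGD would have to use this asymmetry, since a bound of order $\log(n)/n$ on all segments is not available.

The lower bounds are worst-case statements for losses accessed through local queries. A known loss with more structure, such as the quadratic or logistic loss, can be easier. Some variants in \citet{zd} also read the data more often than our model allows. These are the initialization by preliminary fits, the backward scheme, and their Algorithm 2, which repeats its extra epochs after every new observation.

We leave two questions open. The first is the exact rate in the low dimensions excluded from Theorems \ref{thm:lower} and \ref{thm:upper}. The second is whether the multi-epoch rates can be attained when the change-point locations are unknown. The lower bounds apply to that case as they stand.

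\section{Appendix}
\subsection{The lower bound}
We build nested perturbations $\phi_0,\dots,\phi_J$. The perturbation $\phi_j$ is placed in block $I_j$, and its slope points to the center of $\phi_{j+1}$. We show that $\phi_j$ cannot be detected before visit $j+m+1$, so that $\phi_J$ is never detected. Each loss also carries its own stationary Gaussian noise at all relevant scales. This limits what a method gains by comparing two queries to the same loss.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Steps 1--5 treat $q=1$, and Step 6 treats $q=2$. Fix a method, extended arbitrarily to all possible answers. Every $o(1)$ and $O_P(\cdot)$ below is uniform over methods.

\medskip\noindent\emph{Step 1: construction.} Put $\nu=n\log^5n$ and $\lambda=\log^{-2}n$. In this proof only, let $r_j=1$ for $j\le0$ and $r_j=8^{-j}\nu^{-a_j}$ for $j\geq1$. Then $r_{j+1}\le r_j/8$ for $j\geq0$, by Lemma \ref{lem:exp}(i). Let $\kappa\in(0,1/16]$ be a small constant, and let $U=(U_0,\dots,U_J)$ consist of independent uniform points of $B(0,1)$. Define $c_j=0$ for $j\le0$ and
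\[
c_{j+1}=c_j+\kappa r_jU_j,\qquad0\le j\le J.
\]
It follows that
\begin{equation}\label{nest}
\|c_j-c_k\|\le2\kappa r_k\qquad(k\le j).
\end{equation}

Let $w$ be the centered stationary Gaussian field on $\R^d$ whose reproducing kernel Hilbert space is the Sobolev space $H^{d+4}(\R^d)$. Its spectral density at frequency $u$ is proportional to $(1+\|u\|^2)^{-d-4}$. It has mean-square derivatives of every order below $d/2+4$, so it has $C^2$ paths by Sobolev embedding. With independent copies $w_{i,k}$ and $M=\lceil\log_2(1/r_J)\rceil=O(\log n)$, define
\[
W_i(\theta)=\lambda\sum_{k=0}^M4^{-k}w_{i,k}(2^k\theta),\qquad\bar W=\frac1n\sum_{i=1}^nW_i.
\]
Let $\zeta_1,\dots,\zeta_{J+1}$ be independent standard normal vectors in $\R^d$. The fields, these vectors, $U$ and the seed are mutually independent. Set $Y_0=0$ and
\[
Y_j=\nabla\bar W(c_j)+\lambda r_j\zeta_j\quad(1\le j\le J+1),\qquad u_j=c_{j+1}+Y_{j+1}-c_j-Y_j\quad(0\le j\le J).
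\]
Fix a smooth $\chi:\R^d\to[0,1]$ that equals one on $B(0,1/2)$ and has support in the open unit ball. Put
\[
\phi_j(\theta)=\chi\Big(\frac{\theta-c_j}{r_j}\Big)u_j^\top(\theta-c_j).
\]
For $j\le J$, let $P_j$ denote the model in which the method is run on
\[
l_i(\theta)=\frac12\|\theta\|^2+W_i(\theta)-\sum_{0\le k\le j:\ i\in I_k}\omega_k^{-1}\phi_k(\theta).
\]
For $j<0$ the sum is empty. The hard model is $P_J$.

\medskip\noindent\emph{Step 2: the assumptions.} Let $\mathcal G$ be the event that $\|\nabla W_i\|\le\kappa$ and $\|\nabla^2W_i\|\le\kappa$ on $\Theta$ for all $i$, and that $\lambda\|\zeta_j\|\le\kappa$ for all $j$. By Fernique's theorem, the $C^2$ norm of $w$ on a unit cube has Gaussian tails. Stationarity and a union bound over polynomially many fields and cubes give
\[
\max_i\|W_i\|_{C^2(\Theta)}=O_P(\lambda M\sqrt{\log n})=o_P(1).
\]
Hence $\mathcal G$ has probability $1-o(1)$. On $\mathcal G$ we have $\|u_j\|\le4\kappa r_j$, so that
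\begin{equation}\label{phi}
|\phi_j|\le C\kappa r_j^2,\qquad\|\nabla\phi_j\|\le C\kappa r_j,\qquad\|\nabla^2\phi_j\|\le C\kappa,
\end{equation}
with $C$ independent of $\kappa$. Fix $\kappa$ so small that $\|\nabla l_i(\theta)-\theta\|\le1/2$ and $\|\nabla^2l_i(\theta)-I\|\le1/2$ on $\Theta$ whenever $\mathcal G$ holds.

Under $P_J$, we have $F_n(\theta)=\|\theta\|^2/2+\bar W(\theta)-\sum_{k=0}^J\phi_k(\theta)$. By \eqref{nest}, $\nabla\phi_k(c_{J+1})=u_k$. The $u_k$ telescope, giving $\nabla F_n(c_{J+1})=-\lambda r_{J+1}\zeta_{J+1}$. On $\mathcal G$, strong convexity yields
\begin{equation}\label{opt}
\|\theta^*-c_{J+1}\|\le2\kappa r_{J+1}\le\kappa r_J/4.
\end{equation}
Thus B2 and B3 hold on $\mathcal G$. Given $\mathcal G$, the law of the losses is invariant under permutations within blocks. The expected excess loss under $P_J$ given $\mathcal G$ is therefore at most the worst-case risk of the method.

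\medskip\noindent\emph{Step 3: few queries meet the next perturbation.} Let $T_s$ be the transcript through visit $s$, consisting of the seed, the queries and the answers. We claim that, for $0\le j\le J$,
\begin{equation}\label{claim}
\text{the laws of $(U,T_{j+m})$ under $P_j$ and $P_{j-1}$ differ by $o(1)$ in total variation.}
\end{equation}
For $j=0$ the laws are equal, since $I_0=I_{m+1}$ is not read in the first $m$ visits. Let $j\geq1$ and assume \eqref{claim} for smaller indices. We use two facts.
\begin{enumerate}
\item[(a)] For $s\le j$, the laws of $(U,T_s)$ under the models $P_k$ with $s-m-1\le k\le j-1$ differ by $o(1)$. This follows from the induction hypothesis. In particular, $O_P$ bounds on functions of $(U,T_s)$ transfer between these models.
\item[(b)] Under $P_{k-1}$, given the transcript and $c_k$, each $c_t$ with $t>\max(k,0)$ has a density bounded by $Cr_k^{-d}$. Indeed, with $k'=\max(k,0)$, the transcript and $c_k$ do not involve $U_{k'}$, while $c_t$ contains the independent summand $\kappa r_kU_{k'}$.
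\end{enumerate}
Up to visit $j+m$, block $I_j$ is read in visit $j$ and possibly in visits numbered $j-m-1$ or less. Call the queries in the latter visits \emph{old}. For $i\in I_j$, let $\Delta_i$ be the minimum of $1$ and the distances from $c_{j-m}$ to the old queries to $l_i$. Define
\begin{align*}
\mathcal N&=\{i\in I_j:\Delta_i<r_{j-m}\},\\
\mathcal A&=\{i\in I_j:\text{some query to $l_i$ through visit $j$ lies in }B(c_j,r_j)\}.
\end{align*}
If $j\geq m+2$, fact (b) shows that $P_{j-2m-2}(\Delta_i<t)\le C(t/r_{j-2m-1})^d$ for $t\le1$. This case occurs only if $K\geq2$, so $d\geq5$, and integration gives $E\Delta_i^{-2}\le Cr_{j-2m-1}^{-2}$ in the same model. By Markov's inequality and fact (a) with $s=j-m-1$,
\begin{equation}\label{old}
|\mathcal N|=O_P\big(n(r_{j-m}/r_{j-2m-1})^d\big),\qquad\sum_{i\in I_j}\Delta_i^{-2}=O_P(nr_{j-2m-1}^{-2})
\end{equation}
under $P_{j-m-1}$. If $j\le m+1$, there are no old queries. Then $\mathcal N$ is empty and $\Delta_i=1=r_{j-2m-1}$, so \eqref{old} still holds.

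The $\Delta_i$ are determined by $T_j$ and $c_{j-m}$. Given these under $P_{j-m-1}$, fact (b) shows that each $i$ belongs to $\mathcal A$ with probability at most $C(r_j/r_{j-m})^d$. The conditional Markov inequality and \eqref{old} now give
\begin{align}
|\mathcal A|&=O_P\big(n(r_j/r_{j-m})^d\big),\label{hit1}\\
r_j^2\sum_{i\in\mathcal A}\Delta_i^{-2}&=O_P\Big(\frac{nr_j^{d+2}}{r_{j-m}^dr_{j-2m-1}^2}\Big)=O_P(n/\nu),\label{hit2}\\
|\mathcal A\cap\mathcal N|&=O_P(n/\nu).\label{hit3}
\end{align}
The last equality in \eqref{hit2} is the recurrence \eqref{rec}. The bound \eqref{hit3} is trivial for $j\le m+1$. For larger $j$, the left side is $O_P(n(r_j/r_{j-2m-1})^d)$, and Lemma \ref{lem:exp}(iii) applies. By fact (a) with $s=j$, all three bounds also hold under $P_{j-1}$. In particular, $\mathcal A\cap\mathcal N$ is empty with probability $1-o(1)$.

\medskip\noindent\emph{Step 4: the noise hides the perturbation.} Condition on $U$ and the seed. Reveal $Y_1,\dots,Y_{j+1}$ first, and then the answers through visit $j+m$, one coordinate at a time. The initial observations determine $\phi_0,\dots,\phi_j$. Each observation is then a linear functional of the Gaussian family $(w_{i,k},\zeta_k)$ plus a term determined by the past. The Cameron--Martin space of this family is a direct sum of copies of $H^{d+4}(\R^d)$ and $\R^d$.

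Passing from $P_{j-1}$ to $P_j$ leaves the $Y_k$ unchanged and adds the value and gradient of $-\omega_j^{-1}\phi_j$ to each answer from block $I_j$. By Lemma \ref{lem:gauss}, it suffices to find, under $P_{j-1}$, a shift of the Gaussian family that has the same effect at the realized queries and has squared norm $o_P(1)$.

Work on the event that $\mathcal G$ holds and $\mathcal A\cap\mathcal N=\emptyset$. For $i\notin\mathcal A$, no shift is needed. Let $i\in\mathcal A$. By \eqref{nest},
\[
B(c_j,r_j)\subset B(c_{j-m},r_{j-m}/4)\subset B(c_{j-m},\Delta_i/4).
\]
Hence the only query to $l_i$ in $B(c_j,r_j)$ is the one from visit $j$, say $z_i$. Define
\[
h_i(\theta)=-\omega_j^{-1}\chi\Big(\frac{\theta-c_{j-m}}{\Delta_i}\Big)\big\{\phi_j(z_i)+\nabla\phi_j(z_i)^\top(\theta-z_i)\big\}.
\]
The functions $h_i$ and $-\omega_j^{-1}\phi_j$ have the same value and gradient at $z_i$, and both vanish near every old query to $l_i$. By \eqref{phi}, $\|\nabla h_i\|\le Cr_j$ everywhere, and
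\[
h_i(\theta)=\Delta_i^2\psi_i\Big(\frac{\theta-c_{j-m}}{\Delta_i}\Big)\quad\text{with}\quad\|\psi_i\|_{H^{d+4}}\le\frac{Cr_j}{\Delta_i}.
\]
Since $r_J\le\Delta_i\le1$, there is $k\in\{0,\dots,M\}$ with $1\le2^k\Delta_i<2$. Shifting $w_{i,k}$ by $\lambda^{-1}4^kh_i(2^{-k}\,\cdot)$ adds $h_i$ to $W_i$. This shift has norm at most $Cr_j/(\lambda\Delta_i)$.

To keep $Y_t$ unchanged for each $1\le t\le j+1$, also shift $\zeta_t$ by $-(\lambda r_tn)^{-1}\sum_{i\in\mathcal A}\nabla h_i(c_t)$. The total squared norm is at most
\[
\frac{Cr_j^2}{\lambda^2}\sum_{i\in\mathcal A}\Delta_i^{-2}+C\Big(\frac{|\mathcal A|r_j}{\lambda nr_{j+1}}\Big)^2.
\]
The first term is $O_P(1/\log n)$ by \eqref{hit2}. By \eqref{hit1}, the expression in parentheses is
\[
O_P\big(\lambda^{-1}\nu^{a_{j+1}-a_j-d(a_j-a_{j-m})}\big),
\]
which is $o_P(1)$ by Lemma \ref{lem:exp}(ii). Apply Lemma \ref{lem:gauss}, average over $U$ and the seed, and let $n\to\infty$ and then $\epsilon\to0$. This proves \eqref{claim}.

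\medskip\noindent\emph{Step 5: conclusion.} Under $P_{J-1}$, the pair $(\hat\theta,c_J)$ is independent of $U_J$. Hence
\[
P_{J-1}(\|\hat\theta-c_{J+1}\|\le\kappa r_J/2)\le2^{-d}\le1/2.
\]
Since $T_{J+m}$ is the whole transcript, \eqref{claim} transfers this bound to $P_J$ up to $o(1)$. By \eqref{opt}, with probability at least $1/2-o(1)$ under $P_J$, the event $\mathcal G$ holds and $\|\hat\theta-\theta^*\|\geq\kappa r_J/4$. The excess loss is then at least $\kappa^2r_J^2/64$, which proves the theorem for $q=1$.

\medskip\noindent\emph{Step 6: order two.} Use the same construction with $\lambda=0$ and with the second sequence in \eqref{rec}. The losses are now infinitely differentiable. Steps 2 and 5 are unchanged, as are facts (a) and (b) and their consequence \eqref{hit1}. Since $(r_j/r_{j-m})^d\le1/\nu$, the set $\mathcal A$ is empty with probability $1-o(1)$ under $P_{j-1}$. On that event, $\phi_j$ vanishes near every query to block $I_j$ through visit $j+m$. The runs under $P_{j-1}$ and $P_j$ with the same $U$ and seed then agree through that visit, and \eqref{claim} follows. Allowing a bounded number of queries per reading changes only the constant in \eqref{hit1}, which justifies Remark \ref{rem:local}.
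\end{proof}

\subsection{The upper bounds}
Under B2 and B3, we have $\nabla F_n(\theta^*)=0$ and $\mu I\preceq\nabla^2F_n\preceq LI$. Let $D\subset\Theta$ be closed and convex with $x,\theta^*\in D$, and suppose that $\|g-\nabla F_n(x)\|\le\epsilon$. Since projection is non-expansive,
\begin{equation}\label{contract}
\|\mathcal P_D(x-g/L)-\theta^*\|\le(1-\mu/L)\|x-\theta^*\|+\epsilon/L.
\end{equation}
The excess loss at any $x\in\Theta$ is at most $\min\{L\|x-\theta^*\|^2/2,\,2L\}$.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Here $r_s=n^{-a_s}$. Put $A=2a_{J+m}+1$. Write $u\lessapprox v$ if $u\le v\log^Cn$. Every concentration bound below is taken to fail with probability $O(n^{-A})$, and we work outside these exceptional events. Every batch has at least $cn/\log^2n$ elements.

For a batch $S\subset I_s$, let $E_S=G_S-G_s$. The sum of $|S|E_S$ over the batches of a block is identically zero. Apply Hoeffding's inequality for sampling without replacement at the points and pairs of points of an $n^{-A}$-net of $\Theta$. Together with B3, this gives
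\begin{equation}\label{perm}
\|E_S(\theta)\|\lessapprox n^{-1/2},\qquad\|E_S(\theta)-E_S(\theta')\|\lessapprox n^{-1/2}\|\theta-\theta'\|+n^{-A}
\end{equation}
for all batches and all $\theta,\theta'\in\Theta$. Condition on an ordering with this property. The only remaining randomness is that of the survey points. We show by induction that
\begin{equation}\label{ind}
\theta^*\in D_s,\qquad\operatorname{diam}D_s\lessapprox r_{s-m},\qquad\sup_{D_s}\|\hat G_s-G_s\|\lessapprox r_s.
\end{equation}
Each $D_s$ has nonempty interior, being the intersection of $D_{s-1}$ with a ball centered in $D_{s-1}$ or $\Theta$ itself.

Fix $s$, assume \eqref{ind} for earlier visits, and put $\sigma=r_{s-2m-1}$. We have
\begin{equation}\label{slack}
n^{-1/2}\sigma\le r_s.
\end{equation}
For $q=1$ this is Lemma \ref{lem:exp}(i). For $q=2$ it holds because $a_s-a_{s-2m-1}\le3/d\le1/2$. Write $u\approx v$ if $\|u-v\|\lessapprox r_s$.

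\medskip\noindent\emph{Step 1: calibration.} We show that for every batch $S\subset I_s\setminus V$, every $i\in S$ and every $\theta\in D_{s-1}$,
\begin{equation}\label{cal}
G_S(\theta)-v_S+\beta\approx G_s(\theta),\qquad\|\nabla l_i(\theta)-v_i\|\lessapprox\sigma.
\end{equation}
In the first epoch $\sigma=1$, and \eqref{cal} follows from \eqref{perm}, \eqref{slack} and B3.

In later epochs, these $v_i$ are gradients at independent uniform points of $D=D_{s-m-1}$. This set contains $D_{s-1}$ and has diameter $\lessapprox\sigma$, which gives the second bound in \eqref{cal}. Let $X$ be uniform on $D$ and put $\bar G=E_XG_s(X)$. Hoeffding's inequality, conditional on $D$, together with \eqref{perm} and \eqref{slack}, gives
\begin{equation}\label{vs}
v_S\approx E_XG_S(X)\approx\bar G+E_S(\theta)\qquad(\theta\in D,\ S\subset I_s\setminus V).
\end{equation}
Therefore $G_S(\theta)-v_S\approx G_s(\theta)-\bar G$. Applying this to $S'$ at $z$, we find for every batch $S\subset V$ that
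\[
G_S(z)-G_{S'}(z)+v_{S'}\approx\bar G+E_S(z).
\]
Average this relation and \eqref{vs} at $\theta=z$, with weights $|S|/|I_s|$. The terms $E_S(z)$ cancel exactly. Thus $\beta\approx\bar G$, and \eqref{cal} follows.

\medskip\noindent\emph{Step 2: search.} For $s\le m$, the first two assertions in \eqref{ind} are immediate. For $s>m$, \eqref{cal} and the induction hypothesis show that each search direction estimates $\nabla F_n(x)$ with error $\lessapprox\max_{s-m\le t\le s}r_t=r_{s-m}$. The factor $(1-\mu/L)^{N-1}$ is smaller than any fixed power of $1/n$. By \eqref{contract}, the search ends with
\begin{equation}\label{search}
\|x-\theta^*\|\lessapprox r_{s-m}.
\end{equation}
The implied logarithmic power depends only on earlier constants. Taking $C_s$ large enough gives the first two assertions in \eqref{ind}.

\medskip\noindent\emph{Step 3: survey.} Condition on the past and fix $\theta$ in the separated set. Let $X$ be uniform on $D_s$, and write $\gamma=\gamma_\theta(X)$ and $X^t=\theta+t(X-\theta)$. For $0<t\le1$, convexity gives $P(\gamma\le t)=t^d$, and the law of $X$ given $\gamma\le t$ is that of $X^t$. Also $\|X-\theta\|\le\gamma\operatorname{diam}D_s$. Consequently,
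\[
\frac{d}{dt}E\nabla l_i(X^t)=t^{-1}E[\nabla^2l_i(X^t)(X^t-\theta)]=t^{-d-1}E[\nabla^2l_i(X)(X-\theta)\one\{\gamma\le t\}].
\]
It follows that $EZ_i=E\nabla l_i(X^\eta)-v_i$. This is direct for $q=1$, and follows by integration over $[\eta,1]$ for $q=2$. Since $\|X^\eta-\theta\|\lessapprox r_s$, \eqref{cal} yields $E\hat G_s(\theta)\approx G_s(\theta)$.

For $q=1$, we have $\|Z_i\|\lessapprox\eta^{-d}\sigma$ and $E\|Z_i\|^2\lessapprox\eta^{-d}\sigma^2$. The recurrence gives $n\eta^d=(\sigma/r_s)^2\geq1$. By Bernstein's inequality,
\[
\|\hat G_s(\theta)-E\hat G_s(\theta)\|\lessapprox\frac{\sigma}{\sqrt{n\eta^d}}+\frac{\sigma}{n\eta^d}\le2r_s.
\]

For $q=2$, the terms $\nabla l_i(X_i)-v_i$ contribute a deviation $\lessapprox n^{-1/2}\sigma\le r_s$. The Hessian term of $Z_i$ has norm $\lessapprox r_{s-m}(\gamma_\theta(X_i)\vee\eta)^{1-d}$. Now $\eta^{-d}=n$ and
\[
E(\gamma\vee\eta)^{2-2d}=\eta^{2-d}+d\int_\eta^1t^{1-d}dt\le C\eta^{2-d}.
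\]
So this term has norm $\lessapprox nr_s$ and second moment $\lessapprox nr_s^2$. Bernstein's inequality again gives a deviation $\lessapprox r_s$.

The separated set has polynomial size and is an $r_s$-net of $D_s$. A union bound and the Lipschitz continuity of $G_s$ complete \eqref{ind}. Finally, \eqref{search} at $s=J+m$ gives $\|\hat\theta-\theta^*\|\lessapprox r_J$. The expected excess loss is thus $\lessapprox r_J^2+n^{-A}\le2n^{-2a_J}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Note that $\mathcal R_2\le\mathcal R_1$. For $q=2$, we have $da_J=K-1+\lceil K/m\rceil<K(m+1)/m$. If $K\le md/\{2(m+1)\}$, then $2a_J<1$, and Theorem \ref{thm:lower} rules out the stated rate for both orders. If $K\geq md/\{2(m+1)\}+3$, then $2J\geq m(d+4)+2$. Lemma \ref{lem:exp}(i) gives $2a_J\geq1$ for $q=1$, and Theorem \ref{thm:upper} gives the stated rate for both orders.
\end{proof}

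\begin{proof}[Proof of Theorem \ref{thm:glm}]
For the lower bound, take the losses $\tilde l_i$ from the proof of Theorem \ref{thm:lower} with $d=K=q=1$, for which $2a_J=2/3$. Let every $x_i$ be the first coordinate vector of $\R^d$. Choose distinct labels $y_i$, and set
\[
\rho(\theta)=\|\theta\|^2/2,\qquad f(a,y_i)=\tilde l_i(a)-a^2/2\quad(|a|\le1),
\]
extending $f$ linearly in $a$ outside $[-1,1]$. On $\mathcal G$, the resulting losses satisfy B2--B4. A query to $l_i$ can be simulated by one query to $\tilde l_i$. The excess loss of $\hat\theta$ is at least that of its first coordinate in the one-dimensional problem. The lower bound follows.

For the upper bounds, fix $\|\theta\|\le1/2$ and put $t_0=e_i^\top\theta$. The density $\pi$ is even, unimodal and positive on $(-1,1)$. For $q=1$, the denominator in \eqref{glm} is at least $ch$. Hence $\hat g_i(\theta)$ has bias at most $Lh$, and its norm and second moment are at most $C/h$.

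For $q=2$, integration by parts gives
\[
\int_{-1}^1\varphi_i'(t)[\Pi(t)-\one\{t>t_0\}]\,dt=\varphi_i(t_0)-E\varphi_i(t_i),
\]
so $\hat g_i(\theta)$ is unbiased. It is also bounded. Indeed, $\Pi(t)/\pi(t)\le1$ for $t\le0$ and $\Pi(t)/\pi(t)\le1/\pi(1/2)$ for $0\le t\le1/2$. The case $t>t_0$ is symmetric.

By Bernstein's inequality and a union bound over the net, with probability $1-O(1/n)$ the estimate of $\nabla F_n$ has uniform error at most $C\{\log(n)/n\}^{1/3}$ for $q=1$ and $C\{\log(n)/n\}^{1/2}$ for $q=2$. Iterating \eqref{contract} and squaring proves both bounds.
\end{proof}

\subsection{Auxiliary lemmas}
The first lemma is a form of the Cameron--Martin bound for adaptive observations. The shift in its statement may depend on the entire observed path. Recall that an isonormal process on a Hilbert space is a centered Gaussian family with $E[X(v)X(v')]=\langle v,v'\rangle$. In our application the observations involve values and first derivatives of fields with $C^2$ paths, so adaptive evaluation is well defined.

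\begin{lemma}\label{lem:gauss}
Let $X$ be an isonormal process on a separable Hilbert space $\mathcal H$. For $t=1,\dots,t_*$, let $v_t\in\mathcal H$ and $o_t,\delta_t\in\R$ be measurable functions of $y_1,\dots,y_{t-1}$. Let $Q$ be the law of $(y_t)$ when $y_t=X(v_t)+o_t$, and let $Q'$ be its law when $y_t=X(v_t)+o_t+\delta_t$. Define
\[
\mathcal I=\inf\{\|h\|^2:\langle h,v_t\rangle=\delta_t\text{ for all }t\},\qquad\inf\emptyset=\infty.
\]
Then $\|Q-Q'\|_{\rm TV}\le Q(\mathcal I>\epsilon)+\sqrt\epsilon/2$ for every $\epsilon>0$.
\end{lemma}
\begin{proof}
Define $\mathcal I_t$ using only the first $t$ equations. It is nondecreasing in $t$ and is determined by $y_1,\dots,y_{t-1}$. Discard $y_t$ whenever $\mathcal I_t>\epsilon$. Let $\tau$ be the number of retained observations, and let $h$ be the solution of least norm to the first $\tau$ equations, so that $\|h\|^2\le\epsilon$.

Write $v_t=\sum_{k<t}\alpha_{tk}v_k+\sigma_te_t$ by Gram--Schmidt, where $e_t$ is a unit vector orthogonal to $v_1,\dots,v_{t-1}$, or $e_t=0$ and $\sigma_t=0$. Given the past, $y_t$ is normal with variance $\sigma_t^2$ under both laws. For $t\le\tau$, the two conditional means differ by
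\[
\delta_t-\sum_{k<t}\alpha_{tk}\delta_k=\sigma_t\langle h,e_t\rangle.
\]
By the chain rule and Bessel's inequality, the Kullback--Leibler divergence between the laws of the retained observations is $\frac12E_Q\sum_{t\le\tau}\langle h,e_t\rangle^2\le\epsilon/2$. For any event $\mathcal E$, the event $\mathcal E\cap\{\mathcal I\le\epsilon\}$ is determined by the retained observations. Pinsker's inequality therefore gives $Q(\mathcal E)\le Q'(\mathcal E)+\sqrt\epsilon/2+Q(\mathcal I>\epsilon)$.
\end{proof}

\begin{lemma}\label{lem:exp}
Let $q=1$ and $\Lambda=m(d+4)+2$. The following hold for $j\geq1$.
\begin{enumerate}
\item[(i)] $a_j\geq a_{j-1}$, \ $a_j-a_{j-2m-1}\le1/2$, \ and \ $j/\Lambda\le a_j\le(j+2m)/\Lambda$.
\item[(ii)] If $d\geq5$ or $j=1$, then $a_{j+1}-a_j<d(a_j-a_{j-m})$.
\item[(iii)] If $d\geq5$ and $j>m$, then $a_j-a_{j-2m-1}\geq1/d$.
\end{enumerate}
\end{lemma}
\begin{proof}
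Monotonicity follows by induction from \eqref{rec}. The sequences $j/\Lambda$ and $(j+2m)/\Lambda$ both satisfy the recurrence, and they enclose $a_j=0$ for $-2m\le j\le0$. Hence they enclose $a_j$ for all $j\geq1$.

Put $p=d/(d+2)$ and $b_j=(d+2)(a_j-a_{j-m})\geq0$. The recurrence can be written as
\begin{equation}\label{b}
2(a_j-a_{j-2m-1})=1-pb_j,
\end{equation}
which completes (i).

We have $b_j=0$ for $j\le0$, $b_j=1$ for $1\le j\le m$, and
\[
b_j=pb_{j-m}+(1-p)b_{j-2m-1}\qquad(j>m).
\]
Thus $b_j=p$ for $m<j\le2m$, and $b_{2m+1}=p^2$. Later terms are convex combinations of terms with positive indices, so $p^2\le b_j\le1$ for all $j\geq1$. If $d\geq5$, then
\[
(d+2)(a_{j+1}-a_j)\le b_{j+1}\le1<dp^2\le db_j.
\]
For any $d$, the number $(d+2)(a_2-a_1)$ equals $0$ or $p$, and is less than $db_1=d$. This proves (ii).

Finally, $b_j\le p^2+1-p$ for all $j>m$. For $j\le2m$ this holds because $b_j=p$. For $2m<j\le3m+1$ it holds because $b_{j-m}\le p$. For larger $j$, both indices in the recursion exceed $m$, and induction applies. By \eqref{b},
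\[
2(a_j-a_{j-2m-1})\geq(1-p)(1+p^2)\geq\frac{1-p}{p}=\frac2d,
\]
since $p+p^3\geq1$ for $p\geq5/7$. This proves (iii).
\end{proof}

\end{document}
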